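# The Sharp Convergence Rate of Expectigrad: What the Sparse Counter Gains and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectigrad divides each gradient component by the root mean square of its past nonzero values and then applies momentum. Its existing regret bound omits both the momentum and the counter of nonzero values, requires bounded gradients and a small learning rate, and grows like $\epsilon^{-2}$ in the denominator constant. We analyze the complete algorithm for all hyperparameter values, without bounded gradients and with only polylogarithmic dependence on $1/\epsilon$. Suppose that the noise has a bounded $p$-th moment, $2\le p\le\infty$, and that stochastic gradients have at most $k$ nonzero components. The tuned average regret is then of order $(k/T)^{p/(2p+2)}$ for large $T$, and we prove a matching lower bound. The counter thus replaces the dimension by the sparsity, but slows the finite-variance rate to $T^{-1/3}$. A one-line modification removes this loss and attains $O(\sqrt{k/T})$ under finite variance alone.

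## 1 Introduction

Adaptive methods are often analyzed in simplified form. Daley & Amato (2020) proposed Expectigrad and bounded its average squared gradient norm, up to a numerical factor, by

$$
(\epsilon+L)\left[\frac{\Delta}{\alpha T}+\frac{2L(L^2+\sigma^2)}{\epsilon^2\sqrt T}+\frac{\sigma^2}{2\epsilon}\right].\tag{1}
$$

Here $\Delta$ is the initial gap, $\sigma^2$ is the minibatch variance, and $L$ bounds both the smoothness and every stochastic gradient. The learning rate must satisfy $\alpha\le\epsilon/L$, although the default $\epsilon$ is $10^{-8}$. Their proof sets the momentum to zero and treats all gradient components as nonzero.

Much stronger guarantees have since been proved for other methods. For Adam under finite variance, the best bound known to us in this criterion with explicit dimension dependence is $O(d/\sqrt T+d^2/T)$ (Jin, Cheng et al., 2026, Claim 4.1). One might expect the same rate for Expectigrad. We show that this expectation is false, and determine the correct rate.

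We make three contributions. First, we bound the regret of unmodified Expectigrad for every learning rate, momentum and denominator constant. The leading term depends on the sparsity $k$ rather than on $d$. Second, we prove a lower bound for every learning rate and momentum, which shows that the exponents of both $k$ and $T$ are exact. Third, we cap the denominator and obtain the rate $O(\sqrt{k/T})$ under finite variance. Even for dense gradients, this improves the Adam bound above by a factor of $\sqrt d$.

## 2 Preliminaries

We write $x_{t,i}$ for component $i$ of $x_t\in\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm. Arithmetic on vectors is componentwise. The operator $\mathbb E_t$ conditions on the history before the stochastic gradient $g_t$ is drawn, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. Put $h_t=\nabla f(x_{t-1})$ and $\delta_t=g_t-h_t$. The constants $\Delta,L,G,\sigma$ are positive.

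**Assumption 1.** $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$, where $G=\infty$ is allowed.

**Assumption 3.** $\mathbb E_t\delta_t=0$ and $(\mathbb E_t\|\delta_t\|^p)^{1/p}\le\sigma$ for some $p\in[2,\infty]$. Each $g_t$ has at most $k$ nonzero components, where $1\le k\le d$.

For $p=\infty$, the moment condition means $\|\delta_t\|\le\sigma$. The choice $G=\infty$, $p=2$, $k=d$ is the standard smooth, finite-variance setting. The assumptions of Daley & Amato imply ours with $G=L$, $p=\infty$, $k=d$ and noise bound $2L$.

As in their proof, the regret is $R(T)=\sum_{t=1}^T\mathbb E\|h_t\|^2$. We set $p'=p/(p-1)$ and $\theta=p/(p+1)$, both equal to $1$ when $p=\infty$.

## 3 Algorithm

Fix $\alpha,\epsilon>0$ and $\beta\in[0,1)$. Starting from $s_0=n_0=m_0=0$, and with $0/0=0$, Expectigrad computes

$$
\begin{gathered}
s_t=s_{t-1}+g_t^2,\qquad n_t=n_{t-1}+\mathbf 1\{g_t\ne0\},\qquad u_t=\frac{g_t}{\epsilon+\sqrt{s_t/n_t}},\\
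m_t=\beta m_{t-1}+(1-\beta)u_t,\qquad x_t=x_{t-1}-\frac{\alpha}{1-\beta^t}\,m_t .
\end{gathered}\tag{2}
$$

Zeros never dilute the average $s_t/n_t$. A few large observations can therefore keep one denominator far above the root mean square of the entire gradient. To prevent this, we define **capped Expectigrad** with horizon $T$ by changing only $u_t$:

$$
u_{t,i}=\frac{g_{t,i}}{\epsilon+\sqrt{\min\{s_{t,i}/n_{t,i},\ S_t/T\}}},\qquad S_t=\sum_{j\le t}\|g_j\|^2 .\tag{3}
$$

## 4 Comparison with related methods

### 4.1 Arithmetic mean normalization

Without the counter, the normalization in (2) is that of RMSProp with decay $1-1/t$. Schedules of this type were studied by Zou et al. (2019). For Adam and AdaGrad with bounded stochastic gradients, Défossez et al. (2022) allow any learning rate, with bounds that involve $d$ and $\ln(1/\epsilon)$.

Under finite variance, Jin, Liang & Zou (2026) control higher moments of Adam's preconditioned gradient sum. Jin, Cheng et al. (2026) obtain the bound quoted in Section 1, using decay $1-1/T$, a positive initial accumulator and a sufficiently small learning rate. Liu (2026), Jin, Zhou et al. (2026) and Jiang (2026) treat moments $p\le2$ for AdaGrad and Adam. The methods in these papers have no sparse counter.

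Our upper bounds borrow the predictable surrogate denominator of Ward et al. (2019) and Défossez et al. (2022), the control of gradients through the function gap in Attia & Koren (2023), and the higher-moment viewpoint of Jin, Liang & Zou (2026). The cap in (3) is a rescaled AdaGrad-Norm denominator. The new steps are a potential that tracks the counter (Lemma 3) and a counting argument that removes the preconditioner (Appendix B).

Our lower bound raises the objective and then spends the gain on a slow descent, a design also used by Jin, Zhou et al. (2026) and Jiang (2026). Kim (2026) studies how rare spikes slow Adam, and Kim & Fan (2026) use a truncation of the objective like ours. Our ascent uses bounded noise and constant denominators. It is a discrete version of the ratchet of Büttiker (1987) and Landauer (1988).

### 4.2 Outer momentum

Momentum after normalization also appears in LaProp (Ziyin et al., 2020). We handle it with the standard auxiliary sequence for heavy-ball methods, reweighted to absorb the bias correction exactly. It enters our upper bounds through

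$$
\omega=1+\ln\frac1{1-\beta},\qquad \gamma=\omega^2\,\frac{1+\beta}{1-\beta}.
$$

Both constants equal $1$ when $\beta=0$.

## 5 Convergence analysis

Define

$$
\begin{gathered}
\kappa=\min\Big\{\sigma\sqrt{dkT},\ \frac{d\sigma^2\ln(eT)}{\epsilon}\Big\},\qquad P=\gamma(L\alpha^2kT+\alpha\kappa),\\
\Lambda=\ln\Big(e+\frac{\sigma^2+\min\{G^2,LP\}}{k\epsilon^2}\Big),\qquad \Phi=\Delta+P\Lambda .
\end{gathered}
$$

The quantity $\Phi$ controls the function gap along the run. Our results are stated in terms of

$$
A=\frac{\Phi}{\alpha T}=\frac{\Delta}{\alpha T}+\gamma\Lambda\Big(L\alpha k+\frac\kappa T\Big),\qquad
\Gamma=\min\{G,\sqrt{L\Phi}\},\qquad V(x)=x^{2-p'}(x+\sigma)^{p'}.
$$

**Theorem 1.** *(Regret Bound for Expectigrad.) Under Assumptions 1–3, for all $\alpha,\epsilon>0$, $\beta\in[0,1)$ and $T\ge1$, the iterates (2) satisfy*

$$
\frac{R(T)}T\le C\min\Big\{\Gamma^2,\ (\epsilon+\sigma+\Gamma)A+V(\Gamma)^{1-\theta}(\sigma A)^\theta\Big\},
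$$

*where $C$ is a universal constant. If almost surely no component of any $g_t$ is zero, the last summand can be replaced by $\sigma A\ln^{1/p}(eT)$.*

The proof is in Appendix B. To read off the rate, suppose that

$$
\kappa\le\sqrt{L\Delta kT},\tag{4}
$$

which holds for all large $T$ because $\kappa=O(\ln T)$. The choice $\alpha=\sqrt{\Delta/(LkT)}$ gives

$$
\Lambda\le\ln\Big(e+\frac{\sigma^2+2\gamma L\Delta}{k\epsilon^2}\Big),\qquad
A\le3\gamma\Lambda\sqrt{\frac{L\Delta k}T},\qquad \Gamma^2\le3\gamma\Lambda L\Delta .\tag{5}
$$

The average regret is therefore $O((k/T)^{\theta/2})$, with no factor of $d$ or $\ln T$. Any learning rate proportional to $T^{-1/2}$ gives the same order in $T$. Under the assumptions of Daley & Amato we have $\theta=1$, so the complete algorithm converges at rate $T^{-1/2}$ with a fixed batch size.

The next theorem shows that the exponent $\theta$ cannot be improved. Let $A_0=\Delta/(\alpha T)+L\alpha k$.

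**Theorem 2.** *(Matching Lower Bound.) For every $\beta\in[0,1)$ there is $c>0$ with the following property. Let $p\in[2,\infty]$, $2\le k\le d$, and*

$$
G\le\min\{\sigma,\sqrt{L\Delta}\},\qquad 0<\epsilon\le c\sigma/\sqrt k,\qquad T\ge\sigma^2/(cG^2).
$$

*For every $\alpha>0$ there is a problem satisfying Assumptions 1–3, with $g_t=g(x_{t-1},\xi_t)$ for i.i.d. $\xi_t$, on which (2) has*

$$
\frac{R(T)}T\ge c\min\big\{G^2,\ V(G)^{1-\theta}(\sigma A_0)^\theta\big\}.
$$

The proof is in Appendix C. In this regime $\Gamma=G$, and (4) implies $A\le2\gamma\Lambda A_0$. The term $(\epsilon+\sigma+G)A$ in Theorem 1 is $O(\sigma A)$. It is dominated by the last summand unless $\sigma A>V(G)$, in which case that summand already exceeds $G^2$. Hence, under (4), **the two bounds agree for every learning rate**, up to a constant depending on $\beta$ and the factor $\Lambda^\theta\le\ln(e+2\sigma^2/(k\epsilon^2))$.

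Moreover, $A_0\ge2\sqrt{L\Delta k/T}$, and increasing $G$ only enlarges the problem class. For every $G\le\infty$, $k\ge2$ and fixed small $\epsilon$, we conclude that

$$
\inf_{\alpha>0}\ \sup_{\text{problems}}\ \frac{R(T)}T=\Theta\big(T^{-p/(2p+2)}\big)\qquad(T\to\infty).
$$

Under finite variance this is $T^{-1/3}$, which is slower than the $T^{-1/2}$ rate of SGD (Ghadimi & Lan, 2013). The cap closes this gap.

**Theorem 3.** *(Regret Bound for Capped Expectigrad.) Under Assumptions 1–3 with $p=2$, for all $\alpha,\epsilon>0$, $\beta\in[0,1)$ and $T\ge1$, capped Expectigrad satisfies*

$$
\frac{R(T)}T\le C\big[(\epsilon+\sigma)A+A^2\big],
$$

*where $C$ is a universal constant.*

The proof is in Appendix D. By (5), the tuned rate is $O(\sqrt{k/T})$.

For a direct comparison with Adam, take $k=d$ and $\alpha=\eta/\sqrt{dT}$ with any $\eta>0$, and hold all parameters other than $d$ and $T$ fixed. Then $\Lambda=O(1)$ and $A=O(\sqrt{d/T}+d\ln(eT)/T)$. The bound is never of larger order than $d/\sqrt T+d^2/T$, and it is $O(\sqrt{d/T})$ once $T\ge d\ln^2(eT)$.

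Finally, (1) is dimension-free. This feature also extends to the complete algorithm, and the middle term of (1) turns out to be unnecessary.

**Proposition 4.** *(Small Learning Rates.) Under Assumptions 1–3 with $p=2$, suppose that $|g_{t,i}|\le G_\infty$ and $\alpha\le\epsilon/(\gamma L)$. Then (2) satisfies*

$$
\frac{R(T)}T\le8(\epsilon+G_\infty)\Big[\frac\Delta{\alpha T}+\frac{10\,\omega\sigma^2}\epsilon\Big].
$$

## 6 Conclusion

We determined the worst-case rate of Expectigrad, including its counter, momentum and bias correction, for every noise moment $p\ge2$. The counter gives bounds governed by sparsity, at a polynomial cost in $T$ for every finite $p$. Capping the denominator keeps the benefit and removes the cost.

We have not shown that the factor $\Lambda$, the lower-order term $\kappa$ or the dependence on $\beta$ is sharp. Our hard problems depend on $T$ and the hyperparameters, and their noise depends on the iterate.

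## A Lemmas from Assumptions 1–3

We treat both algorithms together. Let $\mathcal I=\{1,\dots,d\}$ for Expectigrad and $\mathcal I=\{0,\dots,d\}$ for the capped method. For $i\ge1$, put $\nu_{t,i}=n_{t-1,i}+1$. The index $0$ stands for the whole vector: $g_{t,0}=g_t$, and likewise for $h$ and $\delta$, with $|\cdot|$ read as the norm. Set $s_{t,0}=S_t$ and $\nu_{t,0}=n_{T,0}=T$. For $i\in\mathcal I$, define

$$
\sigma_{t,i}^2=\mathbb E_t|\delta_{t,i}|^2,\qquad
\hat D_{t,i}=\epsilon+\sqrt{\frac{s_{t,i}}{\nu_{t,i}}},\qquad
D_{t,i}=\epsilon+\sqrt{\frac{\mathbb E_ts_{t,i}}{\nu_{t,i}}},\qquad
a_{t,i}=\frac{|g_{t,i}|}{\hat D_{t,i}}\le\sqrt{\nu_{t,i}} .
$$

For $i\ge1$, we have $n_{t,i}=\nu_{t,i}$ whenever $g_{t,i}\neq0$. Thus Expectigrad has $u_{t,i}=g_{t,i}/\hat D_{t,i}$, and the capped method has $u_{t,i}=g_{t,i}/\min\{\hat D_{t,i},\hat D_{t,0}\}$. Let $D^*_{t,i}$ be $D_{t,i}$ in the first case and $\min\{D_{t,i},D_{t,0}\}$ in the second. Put

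$$
W_t=\sum_{i=1}^d\frac{h_{t,i}^2}{D^*_{t,i}},\qquad
Q_t=\sum_{i\in\mathcal I}a_{t,i}^2\ge\|u_t\|^2,\qquad
B_t=\sum_{i\in\mathcal I}\frac{\sigma_{t,i}^2a_{t,i}^2}{\nu_{t,i}D_{t,i}} .
$$

We write $W,Q,B$ for their sums over $t\le T$. Also let $H=\sum_{t\le T}\|h_t\|^2$ and $\Gamma_*=\max_{t\le T}\|h_t\|$.

**Lemma 1.** *There are deterministic weights $w_t\in[1,\omega]$ such that $z_t=x_0-\alpha\sum_{j\le t}w_ju_j$ satisfies*

$$
x_t-z_t=\frac{\alpha\beta w_{t+1}}{1-\beta}\,m_t .\tag{6}
$$

*For $t\le T$, we have $\|x_t-z_t\|^2\le\gamma\alpha^2Q$ and*

$$
f(z_t)-\inf f+\alpha\sum_{j\le t}w_j\langle h_j,u_j\rangle\le\Delta+\tfrac12\gamma L\alpha^2Q .\tag{7}
$$

**Lemma 2.** $\mathbb E_t\langle h_t,u_t\rangle\ge\frac34W_t-4\,\mathbb E_tB_t$.

**Lemma 3.** *With $\ell=\ln(e+S_T/(kT\epsilon^2))$, we have $Q\le2kT\ell$ and $B\le8\kappa\ell$.*

**Lemma 4.** *For a universal $C$, we have $\|W\|_{L^2}\le CAT$ and $\|\Gamma_*^2\|_{L^2}\le C\Gamma^2$.*

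### A.1 Proof of Lemma 1

Take $w_j=(1-\beta)\sum_{r\ge j}\beta^{r-j}/(1-\beta^r)$, so that $1\le w_j\le w_1$. The first term of $w_1$ is $1$, and the term with index $r\ge2$ is at most $\ln\frac{1-\beta^r}{1-\beta^{r-1}}$. Hence $w_1\le\omega$.

Substituting $m_r=(1-\beta)\sum_{j\le r}\beta^{r-j}u_j$ into (2) gives

$$
x_t-z_t=\alpha(1-\beta)\sum_{j\le t}u_j\sum_{r>t}\frac{\beta^{r-j}}{1-\beta^r},
$$

which is (6). By convexity, $\|m_t\|^2\le(1-\beta)\sum_{j\le t}\beta^{t-j}\|u_j\|^2$. Therefore $\|m_t\|^2\le(1-\beta)Q$ and $\sum_{t\le T}\|m_t\|^2\le Q$. The first of these gives the bound on $\|x_t-z_t\|^2$.

By smoothness,

$$
f(z_j)\le f(z_{j-1})-\alpha w_j\langle h_j,u_j\rangle+L\alpha^2\omega^2\Big(\frac{\beta}{1-\beta}\|m_{j-1}\|\|u_j\|+\frac12\|u_j\|^2\Big).
$$

Summing and applying Cauchy–Schwarz proves (7). ∎

### A.2 Proof of Lemma 2

Fix $t$ and omit it from the subscripts. For $i\in\mathcal I$, the triangle inequality for the vectors $(\sqrt{s_{t-1,i}},g_i,0)$ and $(\sqrt{s_{t-1,i}},h_i,\sigma_i)$ gives

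$$
|\hat D_i-D_i|\le\sqrt{(|\delta_i|^2+\sigma_i^2)/\nu_i}.\tag{8}
$$

By Cauchy–Schwarz and Young's inequality,

$$
|h_i|\,\mathbb E_t\Big[|g_i|\Big|\frac1{\hat D_i}-\frac1{D_i}\Big|\Big]
\le\frac{|h_i|}{D_i}\sqrt{\frac{2\sigma_i^2\,\mathbb E_ta_i^2}{\nu_i}}
\le\frac{|h_i|^2}{8D_i}+\frac{4\sigma_i^2\,\mathbb E_ta_i^2}{\nu_iD_i}.\tag{9}
$$

Since $\mathbb E_t\sum_{i\ge1}h_ig_i/D_i^*=W_t$, the difference $W_t-\mathbb E_t\langle h,u\rangle$ is at most the sum of the left sides of (9) over $\mathcal I$. For the capped method, this uses $|\max(a,b)-\max(a',b')|\le|a-a'|+|b-b'|$ and $\sum_{i\ge1}|h_ig_i|\le\|h\|\|g\|$.

Finally, $\sum_{i\ge1}h_i^2/D_i\le W_t$, and in the capped case also $\|h\|^2/D_0\le W_t$. ∎

### A.3 Proof of Lemma 3

Let $\Pi(n,s)=n\ln(1+s/(n\epsilon^2))$, with $\Pi(0,s)=0$. This function is nondecreasing in each argument. It is concave and positively homogeneous, hence superadditive. Concavity in $s$ gives

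$$
a_{t,i}^2\le\frac{s_{t,i}-s_{t-1,i}}{\epsilon^2+s_{t,i}/\nu_{t,i}}\le\Pi(\nu_{t,i},s_{t,i})-\Pi(\nu_{t,i},s_{t-1,i}).\tag{10}
$$

The sequence $\nu_{t,i}$ is nondecreasing in $t$, and $\nu_{t,i}\le n_{T,i}$ at steps with $g_{t,i}\ne0$. Telescoping over those steps shows that, for real $J>0$,

$$
\sum_{t\le T}a_{t,i}^2\mathbf 1\{\nu_{t,i}\le J\}\le\Pi(\min\{J,n_{T,i}\},s_{T,i}).
$$

Now $|\mathcal I|\le2d$, $\sum_{\mathcal I}n_{T,i}\le2kT$ and $\sum_{\mathcal I}s_{T,i}\le2S_T$. With $J_0=kT/d$, superadditivity yields

$$
Q(J):=\sum_{t,i}a_{t,i}^2\mathbf 1\{\nu_{t,i}\le J\}\le
\begin{cases}2dJ\,(\ell+\ln(J_0/J)),&J\le J_0,\\ 2kT\ell,&J\ge J_0.\end{cases}
$$

This proves the bound on $Q$. It also gives

$$
\sum_{t,i}\frac{a_{t,i}^2}{\sqrt{\nu_{t,i}}}=\frac12\int_0^\infty Q(J)J^{-3/2}\,\mathrm dJ\le d\sqrt{J_0}\,(4\ell+4)\le8\ell\sqrt{dkT}.
$$

The first inequality in (10) implies $a_{t,i}^2/\nu_{t,i}\le(s_{t,i}-s_{t-1,i})/(\epsilon^2+s_{t,i})$. Hence

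$$
\sum_{t,i}\frac{a_{t,i}^2}{\nu_{t,i}}\le\sum_{i\in\mathcal I}\Pi(1,s_{T,i})\le2\Pi(d,S_T)\le2d\,\ell\ln(eT).
$$

Since $D_{t,i}\ge\max\{\epsilon,\sigma_{t,i}/\sqrt{\nu_{t,i}}\}$, the coefficient of $a_{t,i}^2$ in $B$ is at most $\min\{\sigma/\sqrt{\nu_{t,i}},\ \sigma^2/(\epsilon\nu_{t,i})\}$. The last two displays give $B\le8\kappa\ell$. ∎

### A.4 Proof of Lemma 4

Let $M_t=\sum_{j\le t}w_j(\langle h_j,u_j\rangle-\mathbb E_j\langle h_j,u_j\rangle)$ and $M_*=\max_{t\le T}|M_t|$. Put $\bar B=\sum_{t\le T}\mathbb E_tB_t$ and

$$
\Psi=\Delta+\tfrac12\gamma L\alpha^2Q+4\omega\alpha\bar B+\alpha M_* .
$$

Because $a_{t,i}\le\sqrt T$, the iterates and $\Psi$ are bounded random variables. Thus $y=\|\Psi\|_{L^2}$ is finite.

Lemmas 1 and 2 give $f(z_t)-\inf f+\frac34\alpha\sum_{j\le t}W_j\le\Psi$ for all $t\le T$. Combining this with $\|\nabla f\|^2\le2L(f-\inf f)$ and the bound on $x_t-z_t$, we obtain

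$$
\alpha W\le\tfrac43\Psi,\qquad \Gamma_*^2\le4L\Psi+2\gamma L^2\alpha^2Q\le8L\Psi .\tag{11}
$$

Since also $\Gamma_*\le G$, it suffices to prove $y\le C\Phi$.

First,

$$
\mathbb E\bar B^2\le2\,\mathbb E\sum_tB_t\sum_{j\le t}\mathbb E_jB_j\le2\,\mathbb E[B\bar B],
$$

so $\|\bar B\|_{L^2}\le2\|B\|_{L^2}$. Second, Doob's inequality and (11) give

$$
\mathbb EM_*^2\le4\omega^2\,\mathbb E[\Gamma_*^2Q]\le32\gamma Ly\|Q\|_{L^2},
$$

so $\alpha\|M_*\|_{L^2}\le y/2+16\gamma L\alpha^2\|Q\|_{L^2}$. Inserting both estimates into the definition of $\Psi$ and applying Lemma 3,

$$
y\le2\Delta+33\gamma L\alpha^2\|Q\|_{L^2}+16\omega\alpha\|B\|_{L^2}\le2\Delta+128P\|\ell\|_{L^2}.
$$

By (11) again,

$$
\mathbb ES_T/T\le\sigma^2+\min\{G^2,8Ly\}\le(1+8y/P)\big(\sigma^2+\min\{G^2,LP\}\big).
$$

The function $\ln^2(e+x)$ is concave on $[0,\infty)$. Jensen's inequality therefore gives

$$
\|\ell\|_{L^2}\le\Lambda+\ln(1+8y/P)\le\Lambda+\sqrt{8y/P}.
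$$

Hence $y\le2\Delta+128P\Lambda+128\sqrt{8Py}$. As $\Lambda\ge1$, this implies $y\le C\Phi$. ∎

## B Proof of Theorem 1

The bound $C\Gamma^2$ follows from $H\le T\Gamma_*^2$ and Lemma 4. If $p=\infty$, then $D_{t,i}\le\epsilon+\sigma+\Gamma_*$. Thus $H\le(\epsilon+\sigma+\Gamma_*)W$, and Cauchy–Schwarz with Lemma 4 finishes the proof.

Now let $p<\infty$, and define

$$
Z_{t,i}=\sum_{j\le t}|\delta_{j,i}|^p,\qquad r_{t,i}=\Big(\frac{Z_{t-1,i}}{\nu_{t,i}}\Big)^{1/p},\qquad q_{t,i}=\mathbb E_t\mathbf 1\{g_{t,i}\ne0\}.
$$

We have $\mathbb E_ts_{t,i}=s_{t-1,i}+h_{t,i}^2+\sigma_{t,i}^2$, and $s_{t-1,i}$ has $\nu_{t,i}-1$ nonzero terms. Minkowski's inequality and the power mean inequality, applied to those terms, give

$$
D_{t,i}\le\epsilon+\sigma+\Gamma_*+r_{t,i}.\tag{12}
$$

If there are no zero components, then $\nu_{t,i}=t$ and $r_{t,i}^p\le\sum_{j\le T}\|\delta_j\|^p/j$. In that case $\|\max_{t,i} r_{t,i}\|_{L^2}\le\sigma\ln^{1/p}(eT)$. The last claim of the theorem then follows from $H\le W\max_{t,i}D_{t,i}$ and Lemma 4.

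In general, $r_{t,i}$ can be much larger. However, a component with a large true gradient must advance its counter often. By Hölder's inequality,

$$
|h_{t,i}|=\big|\mathbb E_t[g_{t,i}\mathbf 1\{g_{t,i}\ne0\}]\big|\le(|h_{t,i}|+\sigma)\,q_{t,i}^{1/p'} .
$$

Since $V$ is increasing, it follows that

$$
h_{t,i}^2\le V(\Gamma_*)\,q_{t,i}.\tag{13}
$$

Fix $\lambda>0$ and let $U=\sum_{t,i}q_{t,i}r_{t,i}\mathbf 1\{r_{t,i}>\lambda\}$. Because $r_{t,i}$ is known before step $t$, replacing $q_{t,i}$ by $\mathbf 1\{g_{t,i}\neq0\}$ does not change $\mathbb EU$. At the $j$-th nonzero observation of component $i$, we have $r_{t,i}\le(Z_{T,i}/j)^{1/p}$. Consequently,

$$
\mathbb EU\le\mathbb E\sum_i\ \sum_{1\le j\le Z_{T,i}/\lambda^p}\Big(\frac{Z_{T,i}}j\Big)^{1/p}
\le p'\lambda^{1-p}\,\mathbb E\sum_iZ_{T,i}\le2T\sigma^p\lambda^{1-p}.\tag{14}
$$

The last step uses $\sum_i|\delta_{t,i}|^p\le\|\delta_t\|^p$.

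Cauchy–Schwarz, (12) and (13) give

$$
H^2\le W\sum_{t,i}h_{t,i}^2D_{t,i}\le W\big[(\epsilon+\sigma+\Gamma_*+\lambda)H+V(\Gamma_*)U\big].
$$

Solving this quadratic inequality,

$$
H\le(\epsilon+\sigma+\Gamma_*+\lambda)W+\sqrt{W\,V(\Gamma_*)\,U}.
$$

The ratio $V(x)/x^2$ is decreasing, so $V(\Gamma_*)\le V(\Gamma)(1+\Gamma_*^2/\Gamma^2)$. Lemma 4 then gives $\mathbb E[W\,V(\Gamma_*)]\le CAT\,V(\Gamma)$. Taking expectations, with Cauchy–Schwarz and (14),

$$
\frac{R(T)}T\le C\Big[(\epsilon+\sigma+\Gamma+\lambda)A+\sqrt{A\,V(\Gamma)\,\sigma^p\lambda^{1-p}}\Big].
$$

Choose $\lambda^{p+1}=V(\Gamma)\sigma^p/A$. Then both $\lambda A$ and the square root equal $V(\Gamma)^{1-\theta}(\sigma A)^\theta$. ∎

## C Proof of Theorem 2

In this appendix all constants, including those in $\lesssim$ and $\asymp$, depend only on $\beta$.

Dividing $f$, $g$ and $\epsilon$ by a common factor leaves the iterates unchanged. It therefore suffices to assume $\epsilon\le\sigma/\sqrt k$ and to construct a problem with parameters $O(L),O(\Delta),O(G),O(\sigma)$. Decreasing $G$ by a constant factor changes the claimed bound only by a constant factor. We may thus also assume that $\sigma/G$ and $TG^2/\sigma^2$ exceed sufficiently large constants.

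We use $k-1$ components to raise the objective and one component to lower it slowly. Unused components have zero stochastic gradients.

### C.1 The ascending components

**Lemma 5.** *There are positive constants $N_0,c_1,C_1$ such that the following holds for every real $N\ge N_0$. There exist $F_0:\mathbb R^{k-1}\to[0,\infty)$, a starting point $y_0$ with $F_0(y_0)=0$, and an unbiased oracle with $\|g\|\le\sigma$, such that:*

1. *$\|\nabla F_0\|\le\sigma/N$, and $\nabla F_0$ is $\sigma/(\sqrt k\alpha N^2)$-Lipschitz.*
2. *With probability at least $0.9$, the iterates of (2) satisfy $F_0(y_t)\ge\alpha\sigma\sqrt k\,(c_1t/N^2-C_1)$ for all $t$.*
3. *If $T\ge1600N^2$, then $R(T)/T\gtrsim\sigma^2/N^2$.*

*Proof.* Let $\varsigma=\sigma/\sqrt{k-1}$ and $a=\alpha\varsigma/(\epsilon+\varsigma)\in[\alpha/2,\alpha]$. Define

$$
\chi(\zeta)=-1+20\,(\cos\zeta-\tfrac12)_+\,\mathbf 1\{\zeta\ge-\pi\}.
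$$

This function is $20$-Lipschitz with values in $[-1,9]$. On $[-\pi,\infty)$ it is periodic, with mean $-1+\frac{10}\pi(\sqrt3-\frac\pi3)>1$. It therefore has an antiderivative $X$ with $\min X=X(\zeta_0)=0$ for some $\zeta_0$, and $X(\zeta)\ge\zeta-C$ everywhere. Set

$$
F_0(y)=\frac{a\varsigma}{200}\sum_iX\Big(\frac{y_i}{Na}\Big),\qquad y_{0,i}=Na\zeta_0 .
$$

With $\zeta=y_i/(Na)$, we have $\partial_iF_0=\varsigma\chi(\zeta)/(200N)$. Claim 1 follows.

Where $\chi(\zeta)>-1$, the oracle returns $g_i=\pm\varsigma$ with mean $\partial_iF_0$. Where $\chi(\zeta)=-1$, it returns $-\varsigma$ with probability $1/(200N)$ and $0$ otherwise. All nonzero values have the same magnitude, so $\alpha u_{t,i}=ag_{t,i}/\varsigma$ exactly.

Fix $i$. Let $Y_t=z_{t,i}/(Na)$, with $z_t$ as in Lemma 1, and let $\zeta=y_{t-1,i}/(Na)$. By (6), $|\zeta-Y_{t-1}|\le\gamma/N$. The increment $Y_t-Y_{t-1}=-w_tg_{t,i}/(\varsigma N)$ has magnitude at most $\omega/N$ and conditional mean $-w_t\chi(\zeta)/(200N^2)$.

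Apply Taylor's formula to $\varphi(Y)=2Y-\cos Y$, for which $1\le\varphi'\le3$ and $\varphi''=\cos$. There are two cases.

- If $\chi(\zeta)=-1$, the increment has conditional second moment $O(N^{-3})$. The drift of $\varphi(Y_t)$ is at least $1/(200N^2)-O(N^{-3})$.
- If $\chi(\zeta)>-1$, the second moment is $w_t^2/N^2$ and $\cos Y_{t-1}\ge\frac12-\gamma/N$. The drift is at least $(w_t^2/4-27w_t/200)/N^2-O(N^{-3})$.

For $N_0$ large enough, both cases give

$$
\mathbb E_t\varphi(Y_t)-\varphi(Y_{t-1})\ge\frac1{400N^2}.\tag{15}
$$

Let $\Sigma_t$ be the average of $\varphi(Y_t)-\varphi(Y_0)$ over the $k-1$ components. Its increments have magnitude at most $3\omega/N$. Take $c_0=1/(7200\omega^2)$. By (15) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process

$$
\exp\big(-c_0[\Sigma_t-t/(800N^2)]\big)
$$

is a supermartingale. The maximal inequality for nonnegative supermartingales shows that, with probability at least $0.9$, we have $\Sigma_t\ge t/(800N^2)-C$ for all $t$. Since $X(y_{t,i}/(Na))\ge\varphi(Y_t)/2-C$ and $a\varsigma(k-1)\asymp\alpha\sigma\sqrt k$, claim 2 follows.

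For claim 3, (15) gives $\mathbb E(Y_T-Y_0)\ge T/(800N^2)-1\ge T/(1600N^2)$. On the other hand,

$$
\mathbb E(Y_T-Y_0)\le\frac\omega{\varsigma N}\sum_{t\le T}\mathbb E|\partial_iF_0(y_{t-1})| .
$$

Apply Cauchy–Schwarz and sum over $i$. ∎

If $\alpha\sigma\sqrt k>\Delta$, take $f=F_0$ with $N=\sigma/G$. Its smoothness constant is at most $G^2/\Delta\le L$, and claim 3 gives $R(T)/T\gtrsim G^2$, as required. From now on, assume

$$
\alpha\sigma\sqrt k\le\Delta .\tag{16}
$$

### C.2 The descending component

Define

$$
\begin{gathered}
q_1=(G/\sigma)^{p'},\qquad M=\sigma q_1^{-1/p}=G/q_1,\qquad V_0=GM\asymp V(G),\qquad \bar A=\min\{A_0,G^2/M\},\\
q=(\sigma\bar A/V_0)^\theta,\qquad \lambda=\sigma q^{-1/p},\qquad n=\lfloor qT/80\rfloor,\qquad \rho=n\alpha M/\lambda .
\end{gathered}
$$

Then $q\le q_1$, with equality when $\bar A=G^2/M$. It follows that $\lambda\ge M\ge\sigma\ge\epsilon$ and $q\lambda\le G$. Since $p\ge2$, we also have $q\lambda^2\le q_1M^2=V_0$. Direct substitution now gives

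$$
\bar A=qV_0/\lambda\ge q^2\lambda,\qquad qV_0=\min\{G^2,\ V_0^{1-\theta}(\sigma A_0)^\theta\}.\tag{17}
$$

Furthermore,

$$
qT\ge qTM/\lambda=T\bar A/G\ge\min\{2\sqrt{kT},\ TG^2/\sigma^2\},
$$

and the right side exceeds a large constant. Hence

$$
n\asymp qT,\qquad n\ge2\gamma+1,\qquad \rho\asymp\alpha T\bar A/G,\qquad \rho\ge\gamma\alpha .
$$

Start at $x_0=0\in\mathbb R$, and define $\psi$ by $\psi(0)=0$ and

$$
-\psi'(x)=q\lambda+(G-q\lambda)\min\{1,(x-n\alpha)_+/\rho\}.
$$

If $q=q_1$, then $\psi$ is linear. Otherwise $\bar A=A_0$, and $\psi'$ has Lipschitz constant at most $G/\rho\lesssim G^2/\Delta\le L$.

Let $U_t$ be independent uniform variables on $[0,1]$. The oracle returns

$$
g_t=\begin{cases}-\lambda\,\mathbf 1\{U_t\le q\},&x_{t-1}\le n\alpha,\\ -M\,\mathbf 1\{U_t\le|\psi'(x_{t-1})|/M\},&x_{t-1}>n\alpha.\end{cases}
$$

It is unbiased and has conditional $L^p$ norm at most $\sigma$. Its probability of being nonzero always lies in $[q,q_1]$. Call nonzero outputs of the two kinds *early* and *late* spikes.

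Since $-1\le u_t\le0$, the sequence $x_t$ is nondecreasing, so all early spikes precede all late ones. Also, (6) gives $z_t-\gamma\alpha\le x_t\le z_t$.

An early spike advances $z$ by between $\alpha/2$ and $\omega\alpha$. The number of early spikes therefore lies between $n/\omega$ and $2n+2\gamma+1\le3n$. Among the first $8n$ spikes, the root mean square at a late spike consequently lies in $[\lambda/\sqrt{8\omega},\lambda]$. Such a spike advances $z$ by between $\rho/(2n)$ and $C\rho/n$.

Let $\tau'$ and $\tau$ be the times of the $7n$-th and $8n$-th spikes. At least $4n$ late spikes occur by time $\tau'$. Thus

$$
x_{\tau'}\ge n\alpha+\rho,\qquad x_\tau\le n\alpha+C\rho .\tag{18}
$$

In particular, after $\tau'$ the slope is $-G$ and spikes have probability $q_1$. Each of the following events has probability at least $0.9$.

- **(a)** $\tau\le T$. This follows from Markov's inequality, since $\mathbb E\tau\le8n/q\le T/10$.
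- **(b)** $\tau-\tau'>n/(10q_1)$. This follows from Markov's inequality for the number of spikes in the $\lfloor n/(10q_1)\rfloor$ steps after $\tau'$.
- **(c)** $\#\{j\le t:U_j\le q\}\le10qt$ for all $t$. This is Doob's maximal inequality for the reverse martingale of sample means.

On (a) and (b),

$$
\sum_{t\le\tau}\psi'(x_{t-1})^2\ge\frac{G^2n}{10q_1}\gtrsim T\,qV_0,\qquad \tau\le T.\tag{19}
$$

On (c), we claim that for some constant $C_2$,

$$
-\psi(x_t)\le C_2\,\alpha\bar A\,t\qquad\text{for all }t\le\tau .\tag{20}
$$

If $x_t\le n\alpha$, then $-\psi(x_t)=q\lambda x_t\le10\omega\alpha q^2\lambda t$, and (17) applies. If $x_t>n\alpha$, at least $n/\omega$ early spikes have occurred, so (c) forces $t\gtrsim T$. In that case, (17) and (18) give $-\psi(x_t)\le q\lambda n\alpha+CG\rho\lesssim\alpha\bar AT$. This proves (20).

### C.3 Combining the components

If $\alpha T\bar A\le2\Delta$, let $F=\psi$.

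Otherwise, $\bar A\le A_0\le\bar A/2+L\alpha k$, so $\bar A\le2L\alpha k$. In this case let

$$
F(x,y)=\psi(x)+F_0(y),\qquad N^2=\frac{c_1\sigma\sqrt k}{C_2\bar A}.
$$

Since $\bar A\le G^2/\sigma$, we have $N\gtrsim\sigma/G$. Thus $N\ge N_0$ and $\|\nabla F_0\|\lesssim G$. The smoothness constant of $F_0$ is $O(\bar A/(\alpha k))=O(L)$.

Run Expectigrad on $F$ with the oracles above. The two blocks do not interact. With probability at least $0.6$, events (a)–(c) hold, together with claim 2 of Lemma 5 if $F_0$ is present. On this event, (16) and (20) show that $F\ge-C_3\Delta$ at every iterate up to time $\tau$, for some constant $C_3>0$.

Finally, let $f=\phi\circ F$, where $\phi'$ equals $1$ on $[-C_3\Delta,\infty)$, equals $0$ on $(-\infty,-2C_3\Delta]$, and is linear in between. Multiply the oracle by $\phi'(F)$. The resulting problem has gap $O(\Delta)$, gradient bound $O(G)$ and smoothness constant $O(L+G^2/\Delta)=O(L)$. Its oracle is unbiased, has noise level $O(\sigma)$, and has at most $k$ nonzero components.

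On the event above, the runs on $f$ and $F$ coincide up to time $\tau$. By (19), $R(T)/T\gtrsim qV_0$, and (17) completes the proof. ∎

## D Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* Let $Z=\sum_{t\le T}\|\delta_t\|^2$. Minkowski's inequality gives $\sqrt{\mathbb E_tS_t}\le\sqrt H+\sqrt Z+\sigma$. Since $D^*_{t,i}\le D_{t,0}$,

$$
H\le\big(\epsilon+\sigma+\sqrt{Z/T}+\sqrt{H/T}\big)W .
$$

By Young's inequality, $H\le2(\epsilon+\sigma+\sqrt{Z/T})W+W^2/T$. Take expectations, and use Cauchy–Schwarz, $\mathbb EZ\le T\sigma^2$ and Lemma 4. ∎

*Proof of Proposition 4.* By (8) and $a_{t,i}\le\sqrt{\nu_{t,i}}$,

$$
a_{t,i}\le\frac{|g_{t,i}|+a_{t,i}|\hat D_{t,i}-D_{t,i}|}{D_{t,i}}\le\frac{|g_{t,i}|+\sqrt{\delta_{t,i}^2+\sigma_{t,i}^2}}{D_{t,i}} .
$$

Using $(x+y)^2\le\frac54x^2+5y^2$, we obtain

$$
\mathbb EQ\le\frac5{4\epsilon}\,\mathbb EW+\frac{12T\sigma^2}{\epsilon^2}.
$$

Also $B\le T\sigma^2/\epsilon$. Take expectations in (7), and apply Lemma 2 and $\gamma L\alpha\le\epsilon$:

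$$
\frac34\,\mathbb EW\le\frac\Delta\alpha+\frac58\,\mathbb EW+(6+4\omega)\frac{T\sigma^2}\epsilon .
$$

Finally, $D_{t,i}\le\epsilon+G_\infty$, so $R(T)\le(\epsilon+G_\infty)\,\mathbb EW$. Rearranging and using $\omega\ge1$ gives the claim. ∎
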